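# Unbiased estimation of the dual coordinates in the 2-parameter deformations of the Kullback-Leibler geometry on the Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshizawa and Tanabe deformed the Kullback-Leibler geometry of the $n$-variate Gaussian distributions into a class of dually flat geometries with parameters $(\beta,\gamma)$. We ask whether the deformed dual coordinate is still the expectation of a statistic. For $n\ge2$ and $0<\beta<\gamma$, it is so for some sample size if and only if $\gamma\le2$. When $\gamma<2$, a statistic with finite variance exists if and only if the sample size exceeds $n+\max\{0,2-2\beta,4-4\gamma\}$. For zero means the coordinate is a multiple of $\Sigma^\gamma$. Given $\nu\ge n+4$ centered observations, we obtain an unbiased estimator of every operator monotone function of $\Sigma$, with a sharp variance bound valid for all $\Sigma$. For $\frac12\le\gamma<1$, a unit vector $u$ and $\nu\ge n+1$, the estimator of $u^T\Sigma^\gamma u$ has variance at most $4\|\Sigma\|^{2\gamma}/\nu$. No such dimension free bound holds for $0<\gamma<\frac12$.

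*Mathematics Subject Classification.* 62B11, 62H12, 32M15, 47A63.

*Key words and phrases.* $(\beta,\gamma)$-divergence, expectation coordinate, unbiased estimator, Wishart distribution, Dunford-Taylor integral, operator monotone function.

## §1. Introduction

Amari [1] described an exponential family by two dual affine coordinates, one of which is the expectation of the sufficient statistic. For the Gaussian family $\{N(\mu,\Sigma)\}$ this coordinate is the mean of $(x,-xx^T)$. Yoshizawa-Tanabe [15] kept the cumulant function of the family but changed the chart to

$$\tilde\Theta=(\theta,\Theta)=\bigl(\Sigma^{-\frac{\beta+1}2}\mu,\ (2\Sigma)^{-\gamma}\bigr),\qquad 0<\beta<\gamma. \tag{1}$$

In this chart the cumulant function is the convex function

$$\tilde\Psi=2^{-(\beta+1)}\theta^T\Theta^{-\beta/\gamma}\theta-\frac1{2\gamma}\log\det\Theta+\frac n2\log\pi. \tag{2}$$

Its gradient $\tilde H=(\eta,H)$ with respect to the trace pairing is the *dual coordinate*. Together with its Legendre transform $\tilde\Phi$, it defines the divergence

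$$Div_{\beta,\gamma}(Q,P)=\tilde\Psi(\tilde\Theta_Q)+\tilde\Phi(\tilde H_P)-\langle\tilde\Theta_Q,\tilde H_P\rangle. \tag{3}$$

The boundary point $(\beta,\gamma)=(1,1)$ gives the Kullback-Leibler information.

Our question is whether the deformed dual coordinate is still an expectation: *is there a statistic of $m$ independent Gaussian observations whose mean is $\tilde H$?* Equivalently, is (3) the excess risk of a loss computed from data, as the Kullback-Leibler information is for the negative log-likelihood?

For $n\ge2$ the answer changes at $\gamma=2$, a value which plays no role in the construction of the geometry. If $\gamma>2$, no sample size is sufficient. If $\gamma<2$, a statistic with finite variance exists exactly when

$$m>n+\max\{0,\ 2-2\beta,\ 4-4\gamma\}. \tag{4}$$

If $\gamma=2$, such a statistic exists for $m\ge n+2$ and does not exist for $m\le n$. We do not settle the single case $\gamma=2$, $m=n+1$.

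On the subfamily with zero means, $H$ is a multiple of $\Sigma^\gamma$. We are thus led to estimate a matrix function $f(\Sigma)$ without bias from $\nu$ centered observations. For every operator monotone $f$ on $(0,\infty)$ and $\nu\ge n+4$, we obtain an unbiased estimator $\hat f$ with

$$\operatorname{Var}(u^T\hat fu)\le\frac{2}{\nu-n-3}\bigl(u^T\Sigma f'(\Sigma)u\bigr)^2. \tag{5}$$

Equality holds for $f(x)=-1/x$, so the inverse is the hardest operator monotone function to estimate in this sense. For $f(x)=x^\gamma$ with $0<\gamma<1$, the variance stays of order $1/\nu$, uniformly in $|u|=1$, $\Sigma\le I$ and $n\le\nu-1$, if and only if $\gamma\ge\frac12$.

Unbiased estimators of particular functions of $(\mu,\Sigma)$ are classical; see Ghurye-Olkin [7]. The recent preprint [16] estimates without bias the trace of the matrix square root in the Fréchet distance, with a variance bound which it describes as not tight. Mestre [12] gave consistent estimators of spectral quantities when $n$ and $\nu$ grow proportionally. The closest work on $u^Tf(\Sigma)u$ is Koltchinskii [11], who solved the equation of unbiasedness approximately and proved asymptotic efficiency. His theorem allows every sufficiently smooth $f$, but assumes $n\le\nu^\alpha$ with $\alpha<1$ and a spectrum bounded away from $0$ and $\infty$. For the smaller class of operator monotone functions we solve the equation exactly, and (5) needs neither assumption.

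In Section 2, we relate unbiased estimation to Hilbert spaces of holomorphic functions of a symmetric matrix. The reproducing kernel method goes back to Barankin [2] and Parzen [14], and the spaces are those studied by Faraut-Korányi [6]. In Section 3, we treat the 2-parameter class (Theorem 3.4). In Section 4, we prove the variance bounds for zero means (Theorems 4.3 and 4.4).

Our notation is as follows.

- $\mathfrak S_n$, $\mathfrak S_n^+$: real symmetric matrices, and the positive definite ones
- $\|\cdot\|$: operator norm
- $\mathfrak B$: complex symmetric $n$ by $n$ matrices $Z$ with $\|Z\|<1$
- $\mathfrak U_n$: symmetric unitary matrices, with the probability invariant under $Z\mapsto U^TZU$ for unitary $U$
- $\partial$: the matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial Z_{ij}$
- $(q)_k$: the product $q(q+1)\cdots(q+k-1)$
- $c$: a positive constant, which may change from line to line

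## §2. Unbiased Estimation of a Function with a Symmetric Matrix Argument

Let $x_1,\dots,x_\nu$ be independent with law $N(0,\Sigma)$, and let $S=\sum x_ix_i^T$. The statistic $S$ is sufficient. It is complete even when $\Sigma$ is restricted to a nonempty open set.

**Definition 2.1.** A function $F$ on $\mathfrak S_n^+$ is *$\nu$-estimable* if there is a statistic $\hat F(S)$ with mean $F(\Sigma)$ and finite variance for every $\Sigma$. Functions whose values are matrices or linear maps are treated entrywise.

Such an $\hat F$ is unique and has the least variance among all unbiased estimators.

For $\nu\ge n$, let $\mathcal H_\nu$ be the Hilbert space of holomorphic functions on $\mathfrak B$ with reproducing kernel $\det(I-Z\bar W)^{-\nu/2}$. Under the maps $Z\mapsto g^TZg$, the polynomials decompose into irreducible spaces $\mathcal P_\kappa$ of degree $|\kappa|$, indexed by the partitions $\kappa=(\kappa_1,\dots,\kappa_n)$. We use three facts from [6, Chapters VII and XI–XIII].

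**(A)** The space $\mathcal H_\nu$ is the orthogonal sum of the $\mathcal P_\kappa$, and

$$\|G\|_\nu^2=\sum_\kappa\frac{\|G_\kappa\|_*^2}{(\nu/2)_\kappa},\qquad (q)_\kappa=\prod_{i=1}^n\Bigl(q-\frac{i-1}2\Bigr)_{\kappa_i}.$$

The Fischer norm $\|\cdot\|_*$ does not depend on $\nu$. In this norm $\mathcal P_\kappa$ has reproducing kernel $\mathcal C_\kappa(Z\bar W)/|\kappa|!$, where $\mathcal C_\kappa$ is the zonal polynomial.

**(B)** The space $\mathcal H_{n+1}$ is the Hardy space: $\|G\|_{n+1}^2=\sup_{r<1}E|G(rZ)|^2$, with $Z$ random in $\mathfrak U_n$.

**(C)** The operator $\mathcal DG=\det(\partial)(\det Z\cdot G)$ acts on $\mathcal P_\kappa$ as the scalar $\prod_i\bigl(\kappa_i+1+\frac{n-i}2\bigr)$.

For real $Z\in\mathfrak B$ put $F_\Sigma(Z)=F(\Sigma^{1/2}(I+Z)\Sigma^{1/2})$. We write $F_\Sigma\in\mathcal H_\nu$ when this function extends to an element of $\mathcal H_\nu$.

**Proposition 2.1.** *Let $\nu\ge n$. A real function $F$ is $\nu$-estimable if and only if $F_{\sigma I}\in\mathcal H_\nu$ for every $\sigma>0$. In that case $F_\Sigma\in\mathcal H_\nu$ for every $\Sigma$, and*

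$$E_\Sigma\hat F^2=\|F_\Sigma\|_\nu^2,\qquad \operatorname{Var}_\Sigma\hat F=\|F_\Sigma-F(\Sigma)\|_\nu^2. \tag{6}$$

*Proof.* For real $Z\in\mathfrak B$, let $L_Z(S)$ be the likelihood ratio of $\Sigma^{1/2}(I+Z)\Sigma^{1/2}$ to $\Sigma$. A Gaussian integration gives $E_\Sigma L_ZL_W=\det(I-ZW)^{-\nu/2}$.

By completeness, the $L_Z$ span a dense subspace of the square integrable functions of $S$. The kernel functions at real points span a dense subspace of $\mathcal H_\nu$, because a holomorphic function which vanishes at these points is zero. Hence $T\mapsto(Z\mapsto E_\Sigma TL_Z)$ is a unitary map onto $\mathcal H_\nu$. This proves the necessity and (6).

Conversely, if $F_{\sigma I}\in\mathcal H_\nu$, we obtain a statistic $T_\sigma$ which is unbiased for $\Sigma<2\sigma I$. It is square integrable at $\sigma I$, and hence at every $\Sigma\le\sigma I$. By completeness, all the $T_\sigma$ coincide almost everywhere. □

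**Lemma 2.2.** *Let $\nu\ge n+1$. If $G$ is holomorphic on $\mathfrak B$ and $|G|\le\sum_j|G_j|$ for finitely many $G_j\in\mathcal H_\nu$, then $G\in\mathcal H_\nu$.*

*Proof.* Regard a polynomial $P$ as a function of the upper left $n$ by $n$ block of a matrix of size $\nu-1$. This does not change $\|P\|_\nu$. Indeed, by (6), its square is in both dimensions the second moment at $\Sigma=I$ of the same estimator of $P(\Sigma-I)$.

By (B) in dimension $\nu-1$, we get $\|P\|_\nu^2=E|P(Z)|^2$, where $Z$ is that block of a random element of $\mathfrak U_{\nu-1}$. Expansion into homogeneous parts gives $\|G\|_\nu^2=\sup_{r<1}E|G(rZ)|^2$ for every holomorphic $G$, and the assertion follows. □

The next lemma also covers $\nu=n$. It uses $\det(\partial)$ to shift the index $\nu$, a familiar device in the theory of these spaces.

**Lemma 2.3.** *Let $\alpha\ge0$, $\varepsilon>0$ and $\nu-n+1>4\alpha$. Suppose that $F$ is holomorphic on the set of matrices $g^TYg$, where $Y\in I+\mathfrak B$ and $g$ is a complex matrix with $\|g-I\|<\varepsilon$. If*

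$$|F(g^TYg)|\le c\|Y^{-1}\|^\alpha$$

*for all such $Y$ and $g$, then $F_I\in\mathcal H_\nu$.*

*Proof.* Fix $Y=I+Z$. By the Takagi factorization, $Y=A^TA$ with $A=\operatorname{diag}(s_i^{1/2})U$, where $U$ is unitary and $2>s_1\ge\dots\ge s_n>0$.

For a small complex symmetric $X$, write $I+X=T^TT$ with $T$ upper triangular and close to $I$. Then $A^T(I+X)A=g^TYg$ with $g=A^{-1}TA$. The entries of $UgU^{-1}$ are $T_{ij}(s_j/s_i)^{1/2}$ for $i\le j$, so $\|g-I\|$ is at most the Frobenius norm of $T-I$. Thus $X\mapsto F(A^T(I+X)A)$ is holomorphic and bounded by $c\|Y^{-1}\|^\alpha$ on a ball whose radius does not depend on $Y$.

We have $\partial=A^{-1}\partial_XA^{-T}$, and every minor of $A^{-1}$ has modulus at most $2^{n/2}|\det Y|^{-1/2}$. Cauchy's estimate and the Cauchy-Binet formula therefore give

$$|\det(\partial_{\mathcal I\mathcal J})F(Y)|\le c|\det Y|^{-1}\|Y^{-1}\|^\alpha$$

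for all index sets with $|\mathcal I|=|\mathcal J|$. The Laplace expansion gives the product rule

$$\det(\partial)(GG')=\sum_{|\mathcal I|=|\mathcal J|}\pm\,\det(\partial_{\mathcal I\mathcal J})G\cdot\det(\partial_{\mathcal I^c\mathcal J^c})G', \tag{7}$$

with the plus sign when $\mathcal I=\mathcal J$. Hence

$$|\mathcal DF_I(Z)|\le c\sum_u\bigl|\det Y^{-1}\,(u^TY^{-1}u)^\alpha\bigr|, \tag{8}$$

where $u$ runs over the vectors $e_i$ and $e_i+e_j$. The powers are holomorphic because $\operatorname{Re}u^TY^{-1}u>0$.

Let $S$ have $\nu+4$ degrees of freedom. By the Bartlett decomposition [13], the ratio of $\det S^{-1}(u^TS^{-1}u)^\alpha$ to $\det\Sigma^{-1}(u^T\Sigma^{-1}u)^\alpha$ is distributed as the independent product

$$(\chi^2_{\nu-n+5})^{-1-\alpha}\prod_{j=\nu-n+6}^{\nu+4}(\chi_j^2)^{-1}.$$

This has a finite second moment since $\nu-n+1>4\alpha$. By Proposition 2.1, the functions on the right of (8) belong to $\mathcal H_{\nu+4}$. By Lemma 2.2, so does $\mathcal DF_I$.

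Finally, $(\frac\nu2+2)_\kappa\le c\,(\frac\nu2)_\kappa\prod_i(\kappa_i+1)^2$. Thus (A) and (C) give $\|F_I\|_\nu\le c\|\mathcal DF_I\|_{\nu+4}<\infty$. □

We turn to necessary conditions.

**Lemma 2.4.** *(i) If $\nu<n$ and $F$ is $\nu$-estimable, then $\det(\partial)F=0$.*

*(ii) For positive integers $j,l$ with $j+l=n$,*

$$\det(\partial)\operatorname{Tr}Z^n=n!\,(-\tfrac12)^{n-1},\qquad \det(\partial)(\operatorname{Tr}Z^j\operatorname{Tr}Z^l)=n!\,(-\tfrac12)^{n-2}.$$

*Proof.* (i) The joint density of the sample has Fourier transform $\exp(-\frac12\operatorname{Tr}\Sigma\sum_it_it_i^T)$. Since $\sum_it_it_i^T$ is singular, $\det(\partial)$ annihilates the transform, and hence the density. Differentiation under the integral sign is valid in an exponential family.

(ii) The symmetric Cayley identity [4, Theorem 2.2] states that

$$\det(\partial)(\det Y)^s=s(s+\tfrac12)\cdots(s+\tfrac{n-1}2)(\det Y)^{s-1}.$$

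Differentiate it at $s=0$ and put $Y=I$. The part of degree $n$ of $\log\det(I+Z)$ is $(-1)^{n-1}\operatorname{Tr}Z^n/n$, which gives the first formula.

For the second formula we use (7), in which only $|\mathcal I|=j$ contributes. A term with $\mathcal I\ne\mathcal J$ vanishes, as one sees by changing the sign of a basis vector with index in $\mathcal I\setminus\mathcal J$. Each of the $\binom nj$ other terms equals $j!\,l!\,(-\frac12)^{n-2}$. □

**Proposition 2.5.** *Let $p$ be a real number which is not a nonnegative integer. If $\operatorname{Tr}\Sigma^p$ is $\nu$-estimable, then $\nu-n+1>\max\{0,-4p\}$.*

*Proof.* Since $\binom pn\ne0$, Lemma 2.4 at $\Sigma=I$ gives $\nu\ge n$.

Let $v$ be a real unit vector and $P$ a homogeneous polynomial of degree $k$. The reproducing property at $W=rvv^T$ gives

$$\langle P,(v^TZv)^k\rangle_\nu=\frac{k!}{(\nu/2)_k}P(vv^T).$$

Let $R_k$ be the average of $(v^TZv)^k$ over the unit sphere. Then

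$$\langle\operatorname{Tr}Z^k,R_k\rangle_\nu=\frac{k!}{(\nu/2)_k},\qquad \|R_k\|_\nu^2=\frac{k!}{(\nu/2)_k}\cdot\frac{(1/2)_k}{(n/2)_k}.$$

The Cauchy-Schwarz inequality yields $\|\operatorname{Tr}Z^k\|_\nu^2\ge c\,k^{(n-\nu+1)/2}$. By (6), the series $\sum_k\binom pk^2\|\operatorname{Tr}Z^k\|_\nu^2$ converges. As $\binom pk^2$ has order $k^{-2p-2}$, this forces $\nu-n+1>-4p$. □

## §3. Two Parameter Class of Expectation Coordinates

Throughout this section $n\ge2$ and $0<\beta<\gamma$. We first write the dual coordinate in terms of $(\mu,\Sigma)$. Put

$$h(x,y)=x^{\frac{\gamma-1}2}y^{\frac{\gamma-1}2}\,\frac{\sinh\beta t}{\sinh\gamma t},\qquad t=\tfrac12(\log x-\log y), \tag{9}$$

so that $h(x,x)=\frac\beta\gamma x^{\gamma-1}$. Let $K_\Sigma$ be the linear map of $\mathfrak S_n$ which, in an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\sigma_i$, multiplies the $(i,j)$ entry by $h(\sigma_i,\sigma_j)$. It is given by the Dunford-Taylor integral around the spectrum,

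$$K_\Sigma(M)=\frac1{(2\pi\sqrt{-1})^2}\oint\!\oint h(\zeta,\zeta')(\zeta I-\Sigma)^{-1}M(\zeta'I-\Sigma)^{-1}\,d\zeta\,d\zeta'. \tag{10}$$

**Lemma 3.1.** *The dual coordinate is*

$$\eta=\Sigma^{\frac{\beta-1}2}\mu,\qquad H=-2^{\gamma-1}\Bigl(\frac1\gamma\Sigma^\gamma+K_\Sigma(\mu\mu^T)\Bigr). \tag{11}$$

*Proof.* We differentiate (2) and substitute (1). Only the $\Theta$-derivative of the first term needs a calculation. The derivative of a matrix function is given by divided differences, so its $(i,j)$ entry in an eigenbasis is

$$2^{-(\beta+1)}\frac{(2\sigma_i)^\beta-(2\sigma_j)^\beta}{(2\sigma_i)^{-\gamma}-(2\sigma_j)^{-\gamma}}(\sigma_i\sigma_j)^{-\frac{\beta+1}2}\mu_i\mu_j=-2^{\gamma-1}h(\sigma_i,\sigma_j)\mu_i\mu_j.\qquad\square$$

**Lemma 3.2.** *(i) For real $p$, the power $\Sigma^p$ is $\nu$-estimable if $\nu-n+1>\max\{0,-4p\}$.*

*(ii) For $\gamma<2$, the map $K_\Sigma$ is $\nu$-estimable if $\nu-n+1>\max\{0,4-4\gamma\}$.*

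*(iii) For $\gamma=2$, the map $K_\Sigma$ is $\nu$-estimable if $\nu\ge n+1$.*

*Proof.* These functions are homogeneous in $\Sigma$. By Proposition 2.1 it suffices to show that $F_I\in\mathcal H_\nu$ for each entry $F$.

(i), (ii). Choose $\omega\in(\frac\pi2,\pi)$, with $\omega<\pi/\gamma$ in case (ii). For $Y\in I+\mathfrak B$ put

$$\rho=\frac1{2\|Y^{-1}\|}<1,\qquad \Omega=\{\zeta:\ \rho<|\zeta|<4,\ |\arg\zeta|<\omega\}.$$

Outside $\Omega$, the matrix $\zeta I-Y$ is invertible and $\|\zeta(\zeta I-Y)^{-1}\|\le c$, where $c$ depends only on $\omega$. For $|\zeta|\le\rho$ and $|\zeta|\ge4$ this follows from the Neumann series. For $|\arg\zeta|\ge\omega$ it holds because the numerical range of $Y$ lies in the right half plane. Consequently $(\zeta I-Y)^{-1}Y$ is also bounded outside $\Omega$. Now

$$\zeta I-g^TYg=g^T(\zeta I-Y)\bigl[I-(\zeta I-Y)^{-1}Y(gg^T-I)\bigr]g^{-T}.$$

Hence there is an $\varepsilon>0$, independent of $Y$, such that for $\|g-I\|<\varepsilon$ the spectrum of $g^TYg$ lies in $\Omega$ and its resolvent is bounded by $c/|\zeta|$ on the boundary of $\Omega$.

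We take this boundary as the contour. In case (ii), the quotient $\sinh\beta t/\sinh\gamma t$ is holomorphic and bounded for $|\operatorname{Im}t|\le\omega$. We obtain

$$\|(g^TYg)^p\|\le c\,\rho^{-\max\{0,-p\}}\log\frac4\rho,\qquad \|K_{g^TYg}\|\le c\,\rho^{-\max\{0,1-\gamma\}}\log^2\frac4\rho.$$

The assumed inequalities for $\nu$ are strict, so the logarithms can be absorbed into a slightly larger exponent. Lemma 2.3 then applies.

(iii) The function $h$ is holomorphic on the bidisc $|x-1|<1$, $|y-1|<1$, and we claim that it is bounded there. This is clear from (9) when $|\operatorname{Re}t|\ge1$. When $|\operatorname{Re}t|\le1$, it follows from

$$h(x,y)=\frac{\sinh\beta t}{\sinh t}\cdot\frac1{x^{-1}+y^{-1}},\qquad \operatorname{Re}(x^{-1}+y^{-1})>1.$$

For $Z\in\mathfrak U_n$ and $r<1$, the matrix $I+rZ$ is normal. Hence $K_{I+rZ}$ has norm at most $\sup|h|$ with respect to the Frobenius norm. By (B) and (A), its entries lie in $\mathcal H_{n+1}\subset\mathcal H_\nu$. □

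**Definition 3.1.** We call $\tilde H$ an *expectation coordinate of order $m$* if some statistic of $m$ independent observations from $N(\mu,\Sigma)$ has mean $\tilde H$ and finite variance for every $(\mu,\Sigma)$.

This property is preserved when $m$ increases. The next lemma removes the mean from the problem.

**Lemma 3.3.** *Let $m\ge2$ and $\nu=m-1$. If $\Sigma^{(\beta-1)/2}$, $K_\Sigma$ and $\Sigma^\gamma$ are $\nu$-estimable, then $\tilde H$ is an expectation coordinate of order $m$. Conversely, if $\tilde H$ is an expectation coordinate of order $m$, then $\Sigma^{(\beta-1)/2}$ and $K_\Sigma$ are $\nu$-estimable.*

*Proof.* The sample mean $\bar x$ and the matrix $S=\sum(x_i-\bar x)(x_i-\bar x)^T$ are independent, and the pair is complete and sufficient. The law of $S$ is that of Section 2. Since $E\bar x\bar x^T=\mu\mu^T+\Sigma/m$ and $K_\Sigma(\Sigma)=\frac\beta\gamma\Sigma^\gamma$, the statistics

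$$\hat\eta=\widehat{\Sigma^{(\beta-1)/2}}\,\bar x,\qquad \hat H=-2^{\gamma-1}\Bigl(\frac{m-\beta}{\gamma m}\widehat{\Sigma^\gamma}+\hat K(\bar x\bar x^T)\Bigr) \tag{12}$$

are unbiased for (11) and have finite variance.

Conversely, by conditioning we may assume that the given statistic is a function $T(\bar x,S)$. Put $\Delta_vT=T(\bar x+v,S)-T(\bar x,S)$. Apply $\Delta_v$ to its $\eta$-part and $\Delta_v\Delta_{v'}$ to its $H$-part. This gives statistics $T'$ with finite variance and with means

$$\Sigma^{(\beta-1)/2}v\qquad\text{and}\qquad -2^{\gamma-1}K_\Sigma(vv'^T+v'v^T).$$

These means do not involve $\mu$. By completeness, $\Delta_wT'=0$ almost everywhere for each $w$. By Fubini's theorem, $T'$ is almost everywhere a function of $S$ alone. □

We can now answer the question of the introduction.

**Theorem 3.4.** *Let $n\ge2$ and $0<\beta<\gamma$.*

*(i) If $\gamma<2$, then $\tilde H$ is an expectation coordinate of order $m$ if and only if*

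$$m>n+\max\{0,\ 2-2\beta,\ 4-4\gamma\}.$$

*(ii) If $\gamma=2$, then $\tilde H$ is an expectation coordinate of order $m$ for $m\ge n+2$, and is not one for $m\le n$.*

*(iii) If $\gamma>2$, then $\tilde H$ has no unbiased estimator for any sample size, even if infinite variance is allowed.*

*Proof.* The existence statements follow from Lemmas 3.2 and 3.3, since $\nu-n+1=m-n$.

For the necessity in (i) and (ii), suppose that $\tilde H$ is an expectation coordinate of order $m$. We may assume $m\ge2$. By Lemma 3.3, the functions

$$\operatorname{Tr}\Sigma^{(\beta-1)/2}\qquad\text{and}\qquad\operatorname{Tr}K_\Sigma(I)=\tfrac\beta\gamma\operatorname{Tr}\Sigma^{\gamma-1}$$

are $(m-1)$-estimable. Proposition 2.5 gives $m-n>\max\{0,2-2\beta\}$ if $\beta\ne1$, and $m-n>\max\{0,4-4\gamma\}$ if $\gamma\ne1,2$. As $\beta<\gamma$, this proves (i). It also proves (ii) unless $\beta=1$.

Let $(\beta,\gamma)=(1,2)$, so that $h(x,y)=xy/(x+y)$. The trace of the linear map $K_\Sigma$ is $\sum_{i\le j}h(\sigma_i,\sigma_j)$. Subtracting $\operatorname{Tr}K_\Sigma(I)$ from twice this trace, we see that $F=\sum_{i,j}h(\sigma_i,\sigma_j)$ is $(m-1)$-estimable. Write $h(1+z,1+w)=\sum h_{jl}z^jw^l$. Then

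$$F(I+Z)=\sum h_{jl}\operatorname{Tr}Z^j\operatorname{Tr}Z^l.$$

Since $h(x,x)=x/2$, we have $\sum_{j+l=n}h_{jl}=0$. Since $h(1+z,1)=1-(2+z)^{-1}$, we have $h_{n0}\ne0$. Lemma 2.4 (ii) now gives

$$\det(\partial)F(I)=-(n+2)\,h_{n0}\,n!\,(-\tfrac12)^{n-2}\ne0.$$

By Lemma 2.4 (i), $m-1\ge n$.

(iii) Take $\mu=e_1+e_2$ and $\Sigma=\operatorname{diag}(e^t,e^{-t},1,\dots,1)$. By (11),

$$H_{12}=-2^{\gamma-1}\frac{\sinh\beta t}{\sinh\gamma t}. \tag{13}$$

In the strip $|\operatorname{Im}t|<\pi/2$ we have $\operatorname{Re}e^{\pm t}>0$. The joint density is therefore holomorphic in $t$ and, on compact subsets of the strip, dominated by a multiple of another density of the family. Hence the mean of any statistic which is integrable for all $(\mu,\Sigma)$ extends holomorphically to the strip. But (13) has a pole at $t=\pi\sqrt{-1}/\gamma$, because $\sin(\pi\beta/\gamma)\ne0$. This point lies in the strip when $\gamma>2$. □

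**Corollary 3.5.** *Let $n\ge2$ and $0<\beta<\gamma$. There exist a sample size $m$ and a loss $\ell(Q)=\ell(Q;x_1,\dots,x_m)$, integrable under every Gaussian distribution, such that*

$$E_P\,\ell(Q)-E_P\,\ell(P)=Div_{\beta,\gamma}(Q,P)$$

*for all Gaussian $P$ and $Q$, if and only if $\gamma\le2$.*

*Proof.* If $T$ is unbiased for $\tilde H$, take $\ell(Q)=\tilde\Psi(\tilde\Theta_Q)-\langle\tilde\Theta_Q,T\rangle$. Conversely, by (3), the statistic $\ell(Q)-\ell(Q')-\tilde\Psi(\tilde\Theta_Q)+\tilde\Psi(\tilde\Theta_{Q'})$ is unbiased for $\langle\tilde\Theta_{Q'}-\tilde\Theta_Q,\tilde H_P\rangle$. The differences $\tilde\Theta_{Q'}-\tilde\Theta_Q$ span $R^n\times\mathfrak S_n$, so Theorem 3.4 (iii) applies. □

**Remark 3.1.** On the boundary $\beta=0$ we have $K_\Sigma=0$, and the same proof gives the least order $n+3$ for every $\gamma>0$. Thus the two geometries singled out in [15], namely $(\beta,\gamma)=(1,1)$ and $(0,\frac12)$, have least orders $1$ and $n+3$.

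## §4. Variance Associated with the Geometry with Zero Means

We return to the setting of Section 2, where $H=-2^{\gamma-1}\Sigma^\gamma/\gamma$. The constants in the preceding proofs depend on $n$. In this section we obtain explicit bounds.

Let $f$ be operator monotone on $(0,\infty)$. By Löwner's theorem [3, Chapter V], there is a finite positive measure $\tau$ on $[0,1]$ such that

$$f(x)=f(1)+\int\frac{x-1}{1-t+tx}\,\tau(dt).$$

For $f(x)=x^\gamma$ with $0<\gamma<1$, this measure is

$$\tau(dt)=\frac{\sin\pi\gamma}{\pi}\Bigl(\frac{1-t}t\Bigr)^\gamma dt. \tag{14}$$

Let $u\in R^n$ and $F(\Sigma)=u^Tf(\Sigma)u$. Put

$$A_t=(1-t)I+t\Sigma,\qquad C_t=t\Sigma A_t^{-1},\qquad a_t=\Sigma^{1/2}A_t^{-1}u.$$

Then $0\le C_t\le I$, and $C_t\le tI$ when $\Sigma\le I$. The Neumann series gives the expansion into homogeneous parts

$$F_\Sigma(Z)-F(\Sigma)=\sum_{k\ge1}(-1)^{k-1}\int a_t^TZ(C_tZ)^{k-1}a_t\,\tau(dt),\qquad Z\in\mathfrak B. \tag{15}$$

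We also have

$$\int|a_t|^2\,\tau(dt)=u^T\Sigma f'(\Sigma)u. \tag{16}$$

We prepare two lemmas. The first compares the terms of (15) with those for a scalar matrix.

**Lemma 4.1.** *Let $\nu\ge n$, $a\in R^n$ and $P_{k,C}(Z)=a^TZ(CZ)^{k-1}a$. For real diagonal matrices $C=\operatorname{diag}(c_i)$ and $D=\operatorname{diag}(d_i)$, the inner product $\langle P_{k,C},P_{k,D}\rangle_\nu$ is a polynomial in the $c_i$ and $d_i$ with nonnegative coefficients. In particular, for every symmetric $C$ with $0\le C\le rI$,*

$$\|P_{k,C}\|_\nu^2\le r^{2k-2}|a|^4v_k,\qquad\text{where } v_k=\|(Z^k)_{11}\|_\nu^2. \tag{17}$$

*Proof.* Write $\operatorname{Tr}X^k=\sum_{|\kappa|=k}b_\kappa\mathcal C_\kappa(X)$ with real $b_\kappa$. For all real symmetric $C$ and $D$, fact (A) gives

$$\bigl\langle\operatorname{Tr}(CZ)^k,\operatorname{Tr}(DZ)^k\bigr\rangle_\nu=\sum_{|\kappa|=k}\frac{k!\,b_\kappa^2}{(\nu/2)_\kappa}\,\mathcal C_\kappa(CD)=\Lambda(y_1,\dots,y_n), \tag{18}$$

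where the $y_i$ are the eigenvalues of $CD$. Zonal polynomials have nonnegative coefficients in the eigenvalues [10], and so does the symmetric polynomial $\Lambda$.

Now let $C$ and $D$ be diagonal, with distinct $y_i=c_id_i$. In (18), replace them by $C+s\,aa^T$ and $D+s'aa^T$. By second order perturbation theory, the $i$-th eigenvalue of the product has linear term $a_i^2(sd_i+s'c_i)$, and its coefficient of $ss'$ is

$$a_i^4+\sum_{j\ne i}\frac{2y_i\,a_i^2a_j^2}{y_i-y_j}.$$

We compare the coefficients of $ss'$ in (18). With subscripts on $\Lambda$ denoting partial derivatives, we obtain

$$k^2\langle P_{k,C},P_{k,D}\rangle_\nu=\sum_{i,j}a_i^2a_j^2d_ic_j\Lambda_{ij}+\sum_ia_i^4\Lambda_i+2\sum_{i<j}a_i^2a_j^2\,\frac{y_i\Lambda_i-y_j\Lambda_j}{y_i-y_j}.$$

The last quotient sends $y_i^py_j^q+y_i^qy_j^p$ to $(p-q)(y_i^py_j^q-y_i^qy_j^p)/(y_i-y_j)$, which has nonnegative coefficients. This proves the first assertion.

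For (17), use the orthogonal invariance of the norm to diagonalize $C$, and increase its entries to $r$. □

**Lemma 4.2.** *We have $v_1=2/\nu$. If $\nu\ge n+4$, then $\sum_{k\ge1}v_k=2/(\nu-n-3)$. If $\nu\ge n+1$, then $v_k\le4/\nu$ for every $k\ge1$.*

*Proof.* By (6), $v_1$ is the variance of $S_{11}/\nu$ at $\Sigma=I$. Likewise, $\sum v_k$ is the variance at $\Sigma=I$ of the estimator $(\nu-n-1)(S^{-1})_{11}$ of $(\Sigma^{-1})_{11}$. Since $1/(S^{-1})_{11}$ has the law $\chi^2_{\nu-n+1}$, the first two assertions follow.

Let $\nu=n+1$ and let $Z$ be random in $\mathfrak U_n$. By (B) and averaging over real orthogonal conjugations,

$$v_k=\frac{E|\operatorname{Tr}Z^k|^2+2n}{n(n+2)}.$$

Superimpose the eigenvalues of $Z$ and of an independent copy $Z'$, and split them into the two alternating classes on the circle, labelled at random. By Gunson's theorem [9], each class is distributed as the spectrum of a Haar unitary matrix $U$ of size $n$. Moreover, $E|\operatorname{Tr}U^k|^2=\min\{k,n\}$ by [5]. Since $E\operatorname{Tr}Z^k=0$, it follows that

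$$2E|\operatorname{Tr}Z^k|^2=E|\operatorname{Tr}Z^k+\operatorname{Tr}Z'^k|^2\le4n.$$

Thus $v_k\le4/(n+2)$. For larger $\nu$ we use (A) and the inequality $(\frac{n+1}2)_\kappa/(\frac\nu2)_\kappa\le(n+1)/\nu$, which holds for $|\kappa|\ge1$. □

The two theorems of this section follow from these lemmas.

**Theorem 4.3.** *Let $f$ be operator monotone on $(0,\infty)$ and let $\nu\ge n+4$. Then $f(\Sigma)$ is $\nu$-estimable. For $u\in R^n$ and $\Sigma\in\mathfrak S_n^+$, let $V_0$ be the Cramér-Rao bound for $u^Tf(\Sigma)u$, and put $w=u^T\Sigma f'(\Sigma)u$. Then the estimator $\hat f$ satisfies*

$$V_0\le\operatorname{Var}_\Sigma(u^T\hat fu)\le V_0+\frac{2(n+3)}{\nu(\nu-n-3)}\,w^2\le\frac{2w^2}{\nu-n-3}. \tag{19}$$

*For $f(x)=-1/x$ the last two inequalities are equalities.*

*Proof.* By (16), (17) and Minkowski's inequality, the part of degree $k$ in (15) has squared norm at most $w^2v_k$. These parts are orthogonal and $\sum v_k<\infty$, so Proposition 2.1 applies to $u^Tf(\Sigma)u$. Polarization gives the other entries of $f(\Sigma)$.

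The linear part has the form $\operatorname{Tr}BZ$ with $B$ symmetric, and its squared norm is $2\operatorname{Tr}B^2/\nu$. This equals $V_0$, because the Fisher information is the quadratic form $\frac\nu2\operatorname{Tr}Z^2$. In particular $V_0\le w^2v_1$. By Lemma 4.2, the other parts contribute at most $w^2\bigl(\frac2{\nu-n-3}-\frac2\nu\bigr)$, which proves (19).

For $f(x)=-1/x$ the measure $\tau$ is concentrated at $t=1$. Then $C_t=I$, and no loss occurs. □

For example, for a unit vector $u$, the estimator of $u^T(\log\Sigma)u$ has variance at most $2/(\nu-n-3)$, whatever the spectrum of $\Sigma$ may be.

The bound (19) is no longer of order $1/\nu$ when $n/\nu$ tends to $1$. For the powers we can determine when this loss is real.

**Theorem 4.4.** *Let $0<\gamma<1$ and let $u$ be a unit vector.*

*(i) The power $\Sigma^\gamma$ is $\nu$-estimable if and only if $\nu\ge n$.*

*(ii) If $\gamma\ge\frac12$ and $\nu\ge n+1$, then for every $\Sigma$,*

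$$\operatorname{Var}_\Sigma\bigl(u^T\widehat{\Sigma^\gamma}u\bigr)\le\frac{4\|\Sigma\|^{2\gamma}}{\nu}. \tag{20}$$

*(iii) Let $n\ge2$ and $\nu=n+1$. For some $\Sigma$ with $\|\Sigma\|=1$, this variance is at least $c_\gamma n^{-2\gamma}$, where $c_\gamma>0$ depends only on $\gamma$. Hence, for $\gamma<\frac12$, the bound (20) fails with any constant independent of $n$ in place of $4$.*

*Proof.* (i) This follows from Lemma 3.2 (i) and Proposition 2.5, whose proofs also cover $n=1$.

(ii) By homogeneity we may assume $\|\Sigma\|=1$, so that $C_t\le tI$. Lemmas 4.1 and 4.2 give

$$\Bigl\|\sum_k(-1)^{k-1}a_t^TZ(C_tZ)^{k-1}a_t\Bigr\|_\nu\le\frac{2|a_t|^2}{\sqrt{\nu(1-t^2)}}.$$

Put $\lambda=t/(1-t)$. Since $\frac12\le\gamma<1$, we have $(1-t^2)^{-1/2}\le\sqrt{1+\lambda}\le1+\lambda^\gamma$. We integrate against (14), using (16) and $\int_0^1|a_t|^2dt=1$. The standard deviation is then at most

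$$\frac2{\sqrt\nu}\Bigl(\gamma\,u^T\Sigma^\gamma u+\frac{\sin\pi\gamma}\pi\Bigr)\le\frac2{\sqrt\nu}\bigl(\gamma+(1-\gamma)\bigr)=\frac2{\sqrt\nu}.$$

(iii) We may take $u=e_1$. Put

$$\Sigma=\operatorname{diag}(1/n,1,\dots,1),\qquad \Pi=\operatorname{diag}(0,1,\dots,1),\qquad t_0=1-1/n.$$

Every $a_t$ is a multiple of $e_1$, and every $C_t$ is diagonal and nonnegative. For $t\ge t_0$ we have $C_t\ge t_0\Pi$ and $|a_t|^2\ge n/4$. Let $p_k(Z)=e_1^TZ(\Pi Z)^{k-1}e_1$. By (6), (15), the first assertion of Lemma 4.1, and (B), the variance is at least

$$\Bigl(\frac n4\,\tau([t_0,1])\Bigr)^2\;E\sum_{k\ge1}t_0^{2k-2}|p_k(Z)|^2,\qquad Z\in\mathfrak U_n. \tag{21}$$

By (14), the first factor is at least a positive multiple of $n^{-2\gamma}$.

For the second factor we borrow the argument used for quantum return times in [8]. Fix $Z\in\mathfrak U_n$. The function

$$b(\zeta)=\sum_kp_k(Z)\zeta^{k-1}=e_1^TZy,\qquad y=(I-\zeta\Pi Z)^{-1}e_1,$$

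is holomorphic in the unit disc and rational of degree at most $n-1$. At the points of the unit circle where $y$ is defined, the equation $y=e_1+\zeta\Pi Zy$ gives $|y|^2=1+|\Pi Zy|^2$. The unitarity of $Z$ gives $|y|^2=|b|^2+|\Pi Zy|^2$. Hence $|b|=1$ on the circle, and $b$ is a finite Blaschke product.

By Parseval's identity and the argument principle,

$$\sum_k|p_k|^2=1,\qquad\sum_k(k-1)|p_k|^2=\deg b\le n-1.$$

Jensen's inequality now bounds the sum in (21) from below by $t_0^{2(n-1)}\ge e^{-2}$. □
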